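# Muon with Few Newton–Schulz Steps: Accuracy-Independent Depth and Lazy Orthogonalization in Nonsmooth Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Tsuchiya recently proved that Muon finds a $(\rho,\epsilon)$-stationary point of a nonsmooth nonconvex objective with $O(r\rho^{-1}\epsilon^{-3})$ stochastic gradients, where $r$ is the smaller matrix dimension. Their algorithm runs $O(\log(r/\epsilon))$ Newton–Schulz steps after every gradient. We obtain the same gradient complexity with only $O(r\log r\cdot\rho^{-1}\epsilon^{-1})$ Newton–Schulz steps in the entire run, in expectation. Two changes to the update give this saving. Storing the Frobenius-normalized momentum back in the buffer makes the required depth $O(\log r)$, independent of the accuracy. Reusing the last orthogonalization, with a linear correction, then removes the iteration from all but an $O(\epsilon^2)$ fraction of the rounds. The guarantees cover the nonmonotone quintic used in practice and need no almost-sure gradient bound. They also allow gradients at the current iterate when step lengths are randomized. For the update that orthogonalizes in every round, we determine the complexity at each depth $q$: it is $\Theta(\sqrt{1+r/A^q}\cdot r\rho^{-1}\epsilon^{-3})$, where $A$ is the slope of the polynomial at zero. The lower bound also shows that fixed normalization cannot avoid the $\log(1/\epsilon)$ depth without losing in $r$.

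## 1 Introduction

Muon (Jordan et al., 2024) trains a matrix parameter by stepping along an approximate polar factor of its momentum. Implementations divide the momentum by its Frobenius norm and apply five Newton–Schulz steps with an empirically tuned quintic. These steps require matrix–matrix products, and they are the main overhead of Muon relative to SGD with momentum.

Li and Tsuchiya (2026) showed that truncating the iteration is useful on nonsmooth objectives. The truncated map is Lipschitz, which makes Muon a stable online learner, and the online-to-nonconvex conversion (O2NC) of Cutkosky et al. (2023) then applies. Let $\Delta$ bound the initial suboptimality, let $\Gamma^2$ bound the second moment of the stochastic gradients, and let $G_{\rm op}$ bound their operator norm almost surely. Their main theorem gives a $(\rho,\epsilon)$-stationary point in $O(T_\star)$ rounds of depth $q$, where

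$$
T_\star:=\frac{r\Gamma^2}{\epsilon^2}\Big(1+\frac{\Delta}{\rho\epsilon}\Big),\qquad q=\log_{15/8}\frac{rG_{\rm op}}{\epsilon}+O(1).
$$

The rate $\rho^{-1}\epsilon^{-3}$ is optimal for Euclidean Goldstein stationarity (Cutkosky et al., 2023; Kornowski, 2026), so we turn to the other resource in this theorem. Its depth diverges as $\epsilon\to0$, and the iteration must be repeated after every gradient. The theorem also requires the constant normalization $G_{\rm op}$, the Taylor coefficients, and queries between consecutive iterates. Its authors leave the removal of these three restrictions open. We therefore ask:

> *How much Newton–Schulz computation does this stationarity guarantee require?*

### 1.1 Contributions of this paper

We show that the depth need not depend on the accuracy and that almost all orthogonalizations can be skipped.

**Theorem 1.1** (Informal version of Theorems 5.2 and 5.3). *Run Muon with the Taylor or the tuned quintic, whose slope at zero is $A$. Normalize the momentum by the larger of its Frobenius norm and a floor, and store the result in the buffer.*

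1. *At every depth $q\ge0$, the method finds a $(\rho,\epsilon)$-stationary point in expectation with $O(\sqrt{1+r/A^q}\;T_\star)$ stochastic gradients. In particular, $q=\lceil\log_Ar\rceil$ gives $O(T_\star)$ at every accuracy.*
2. *A lazy version has the same guarantee and orthogonalizes only $O(r(1+\Delta/(\rho\epsilon)))$ times in expectation.*
3. *For the non-lazy version in the standard conversion, no constant choice of momentum, learning rate and floor improves the order in part 1.*

At the same gradient complexity, the total number of Newton–Schulz steps thus falls from order $\epsilon^{-3}\log(1/\epsilon)$ to order $\epsilon^{-1}$. Parts 1 and 2 assume only a second-moment bound. They hold with data-dependent normalization, the tuned coefficients, and gradients at the current iterate, all at once. The last of these uses random step lengths.

Storing the normalized momentum is a modification of Muon, and some modification is needed. By Corollary 5.4, the algorithm of Li and Tsuchiya loses a factor $\sqrt r$ at every fixed depth once $\epsilon$ is small.

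**Technical contributions.** Normalization discards part of the gradient history, so a small buffer no longer certifies stationarity. We keep track of the discarded matrices and show that each one lowers a spectral potential in proportion to its nuclear norm. This uses smoothness of the potential but not convexity, which is why nonmonotone polynomials are allowed.

Between orthogonalizations, the lazy learner follows a quadratic upper model of the potential with twice the necessary curvature. Each refresh releases the excess, and this bounds the number of refreshes.

For the lower bound, we prescribe a gradient sequence in which ascent along one oscillating coordinate offsets descent along a rotating high-rank direction. We then construct a Lipschitz objective that produces this sequence.

### 1.2 Related work

**Muon on nonsmooth objectives.** The closest work is Li and Tsuchiya (2026). We take from it the problem setting, the spectral potential, and the idea of expanding that potential along the momentum sequence. Jiang et al. (2026) obtain the rate $\rho^{-1}\epsilon^{-3}$ for Pion and Leon, which compute polar factors in every round. Liu et al. (2026) prove Goldstein stationarity for Musec, which clips the singular values of the momentum. Our buffer is only multiplied by a scalar. Parshakova et al. (2026) and Lai et al. (2026) give diagonal, oscillating counterexamples for exact-polar Muon, and our oscillating coordinate is in their spirit. Lai et al. also prove asymptotic convergence through a Lyapunov function of the form objective plus momentum potential. That device appears earlier in Maddison et al. (2018).

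**Finite and cached Newton–Schulz.** For smooth objectives, Kim and Oh (2026) analyze the Taylor iteration. Peng et al. (2026) analyze the tuned quintic at fixed depth with Frobenius normalization, using invariant intervals as we do in Lemma 5.1. CacheMuon (Dev et al., 2026) reuses earlier orthogonalization work and treats the staleness as an approximation error. Freezing an expensive gradient inside a quadratic model is the idea behind gradient sliding (Lan, 2016) and projection-efficient subgradient methods (Thekumparampil et al., 2020) in convex optimization. We apply it to the momentum potential.

**Online-to-nonconvex conversion.** Cutkosky et al. (2023) introduced O2NC with window averages. Their online gradient descent learner already clips its buffer in the Euclidean norm. The exponential step lengths that permit queries at the current iterate are due to Zhang and Cutkosky (2024). Appendix A compares the guarantees.

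## 2 Optimization setting and the Muon update

**Notation.** Matrices lie in $\mathbb R^{r\times n}$ with $r\le n$. Their singular values are $\sigma_i(\cdot)$, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. The operator, Frobenius and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$. If $h(0)=0$ and $M=U\operatorname{diag}(\sigma_i)V^\top$ is a thin singular value decomposition, then $\mathcal H_h(M):=U\operatorname{diag}(h(\sigma_i))V^\top$. From here on, $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants.

### 2.1 Objective and stationarity

**Assumption 2.1.** The objective $\mathcal L$ is differentiable and $\mathcal L(W_0)-\inf\mathcal L\le\Delta$. A query at $W$ uses fresh randomness and returns $G$ with $\mathbb E[G\mid W]=\nabla\mathcal L(W)$ and $\mathbb E[\|G\|_{\rm F}^2\mid W]\le\Gamma^2$.

It follows that $\|\nabla\mathcal L\|_{\rm F}\le\Gamma$ and that the variance is at most $\Gamma^2$.

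**Definition 2.2** (Jiang et al., 2026). Let $\mathcal P(W;\rho)$ consist of the finitely supported distributions $p$ with mean $W$ and $\mathbb E_{Y\sim p}\|Y-W\|_{\rm op}\le\rho$. The point $W$ is *$(\rho,\epsilon)$-stationary* if

$$
\|\nabla\mathcal L(W)\|_*^{[\rho]}:=\inf_{p\in\mathcal P(W;\rho)}\|\mathbb E_{Y\sim p}\nabla\mathcal L(Y)\|_*\le\epsilon .
$$

This quantity never exceeds $\sqrt r\,\Gamma$, so we assume $\epsilon\le\sqrt r\,\Gamma$.

### 2.2 Muon with in-place normalization and lazy orthogonalization

One Newton–Schulz step maps $Y$ to $AY-A_3(YY^\top)Y+A_5(YY^\top)^2Y$. It acts on singular values by $f(x)=Ax-A_3x^3+A_5x^5$. We consider

$$
(A,A_3,A_5)=\big(\tfrac{15}8,\tfrac54,\tfrac38\big)\ \text{(Taylor)},\qquad (A,A_3,A_5)=(3.4445,\,4.775,\,2.0315)\ \text{(tuned)}.
$$

Let $h_q$ be the $q$-fold composition of $f$ on $[0,1]$, continued by the constant $h_q(1)$. For $\|Y\|_{\rm F}\le1$, running $q$ steps computes $\mathcal H_{h_q}(Y)$. We call $L=A^q$ the *gain* of $h_q$.

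**Algorithm 1** (Muon learner). The inputs are a momentum $\beta\in[0,1)$, a learning rate $D>0$, a floor $C>0$, a map $h$ with gain $L$, and a tolerance $\delta\in\{0,1/24\}$. Set $\lambda:=C/L$ and $M_0=S_0=O_0=X_1=0$. In round $t$, play $X_t$, receive $G_t$, and do the following.

1. Set $\widehat M_t=\beta M_{t-1}+(1-\beta)G_t$.
2. Set $Y_t=\widehat M_t/\max\{C,\|\widehat M_t\|_{\rm F}\}$ and store $M_t=CY_t$.
3. If $\|\widehat M_t-S_{t-1}\|_{\rm F}\ge\delta\lambda$, *refresh*: set $S_t=M_t$ and $O_t=\mathcal H_h(Y_t)$. Otherwise keep $S_t=S_{t-1}$ and $O_t=O_{t-1}$.
4. Set $X_{t+1}=-D\big(O_t+\frac4\lambda(M_t-S_t)\big)$.

In the *eager* mode $\delta=0$, every round refreshes and $X_{t+1}=-D\mathcal H_h(Y_t)$. This is Frobenius-normalized Muon with a floor, except that the buffer keeps $M_t$ instead of $\widehat M_t$. In the *lazy* mode $\delta=1/24$, a round without a refresh takes $O(rn)$ arithmetic operations.

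We write $J_T$ for the number of refreshes in $T$ rounds and $E_t:=\widehat M_t-M_t$ for the discarded momentum.

## 3 Online-to-nonconvex conversion with discarded momentum

**Conversion mechanism.** In round $t$, we draw an independent scalar $u_t$ and obtain $G_t$ by querying the oracle at $\widetilde W_t=W_{t-1}+u_tX_t$. There are two protocols.

- **(U)** $u_t$ is uniform on $[0,1]$ and $W_t=W_{t-1}+X_t$. This is the protocol used by Li and Tsuchiya.
- **(E)** $u_t$ is exponential with mean one and $W_t=\widetilde W_t$. The gradient is then taken at the current iterate.

Given a window length $N$ and a horizon $T\ge2N$, we draw $\tau$ uniformly from $\{0,\dots,T-N-1\}$ and return $\bar W_\tau:=\frac1N\sum_{t=\tau+1}^{\tau+N}\widetilde W_t$.

**Conversion guarantee.** The quantity that replaces regret in our analysis is

$$
\mathcal R_T:=\sum_{t=1}^T\big(\|M_{t-1}\|_*+N\|E_t\|_*\big).
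$$

**Lemma 3.1.** *Suppose Assumption 2.1 holds, $\beta=1-1/N$, and $\|X_t\|_{\rm op}\le\rho/(2N)$ for all $t$. Let $\nu:=\Gamma\sqrt{r/N}$. Under either protocol,*

$$
-\mathbb E\sum_{t=1}^T\langle G_t,X_t\rangle\le\Delta,\qquad \mathbb E\|\nabla\mathcal L(\bar W_\tau)\|_*^{[\rho]}\le2\nu+\frac6T\,\mathbb E\mathcal R_T .
$$

*Proof.* Condition on the past and let $g(s)=\langle\nabla\mathcal L(W_{t-1}+sX_t),X_t\rangle$. The expected change of $\mathcal L$ is $\int_0^1g(s)\,ds$ under (U). Under (E) it is $\int_0^\infty\mathbb P(u_t\ge s)g(s)\,ds=\int_0^\infty e^{-s}g(s)\,ds$. In both cases it equals $\mathbb Eg(u_t)=\mathbb E\langle G_t,X_t\rangle$. Summing over $t$ proves the first claim.

Now fix a window. Under (U), its query points have operator-norm diameter at most $\rho$. Under (E), the same holds unless the $u_t$ in the window sum to more than $2N$. By Chebyshev's inequality this has probability at most $1/N$, so it contributes at most $\sqrt r\,\Gamma/N\le\nu$.

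When the diameter is at most $\rho$, the uniform distribution on the query points is admissible in Definition 2.2. The oracle errors are martingale differences, so their window average has expected nuclear norm at most $\nu$. It remains to bound the window average of the $G_t$. The update gives

$$
\frac1N\sum_{t=s+1}^{s+N}G_t=M_{s+N}-M_s+\frac1N\sum_{t=s+1}^{s+N}(M_{t-1}+NE_t).
$$

Each $t$ lies in at most $N$ windows. Hence the nuclear norms of these averages, summed over $0\le s\le T-N-1$, total at most $3\mathcal R_T$. Divide by $T-N\ge T/2$. ∎

## 4 A potential bound for a general spectral map

This section bounds $\mathcal R_T$ and $J_T$ together, for an arbitrary gradient sequence.

**Assumption 4.1.** For a gain $L\ge1$, the map $h\colon[0,\infty)\to\mathbb R$ is $2L$-Lipschitz and satisfies

$$
\tfrac12\min\{1,Lx\}\le h(x)\le2\min\{1,Lx\}.
$$

The map need not be monotone or close to one. The effect of the gain is measured by

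$$
\kappa:=\max\{1,\sqrt{r/L}\}\in[1,\sqrt r].
$$

### 4.1 Joint bound on the momentum and the number of refreshes

**Theorem 4.2.** *Suppose Assumption 4.1 holds and $\beta=1-1/N$. In either mode and for every sequence $(G_t)$, Algorithm 1 satisfies $\|X_t\|_{\rm op}\le3D$ and*

$$
\mathcal R_T+5\kappa N\delta^2\lambda J_T\le-\frac{5\kappa}D\sum_{t=1}^T\langle G_t,X_t\rangle+\frac{r\lambda}\kappa T+\frac{10\kappa}{\lambda N}\sum_{t=1}^T\|G_t-M_{t-1}\|_{\rm F}^2. \tag{1}
$$

The last two terms form a penalty–stability tradeoff in $\lambda=C/L$. With fixed normalization, $C$ is tied to the gradient bound, and only a greater depth can reduce $\lambda$. Here $C$ is free.

### 4.2 Proof of Theorem 4.2

#### 4.2.1 The potential and its quadratic model

Define

$$
H(M):=\mathcal H_h(M/C),\qquad \Phi(M):=\sum_{i=1}^r\int_0^{\sigma_i(M)}h(s/C)\,ds\ge0 .
$$

By Lemma B.1, $\nabla\Phi=H$, and $H$ is $(2/\lambda)$-Lipschitz in the Frobenius norm. Hence the model

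$$
\Psi_S(M):=\Phi(S)+\langle H(S),M-S\rangle+\frac2\lambda\|M-S\|_{\rm F}^2
$$

satisfies

$$
\Psi_S(M)\ge\Phi(M)+\frac1\lambda\|M-S\|_{\rm F}^2,\qquad \|\nabla\Psi_S(M)-H(M)\|_{\rm F}\le\frac6\lambda\|M-S\|_{\rm F}. \tag{2}
$$

Since $O_t=H(S_t)$, the learner plays $X_{t+1}=-D\nabla\Psi_{S_t}(M_t)$.

The matrix $M_t$ is the Euclidean projection of $\widehat M_t$ onto the Frobenius ball of radius $C$, and this ball contains $S_{t-1}$. So the projection does not increase the distance to $S_{t-1}$. With or without a refresh, we therefore have

$$
\|M_t-S_t\|_{\rm F}\le\delta\lambda\le\lambda/24. \tag{3}
$$

In particular, $\|X_{t+1}\|_{\rm op}\le(2+1/6)D\le3D$.

#### 4.2.2 Alignment with the momentum

The next lemma compares the nuclear norm of $M$ with its inner product against the update direction. The additive error vanishes wherever normalization is active.

**Lemma 4.3.** *If $\|V-H(M)\|_{\rm F}\le1/4$, then $\|M\|_*\le5\kappa\langle V,M\rangle+r\lambda/\kappa$. If also $\|M\|_{\rm F}\ge C$, then $\|M\|_*\le5\kappa\langle V,M\rangle$.*

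*Proof.* Let $Q:=\sum_i\min\{\sigma_i,\sigma_i^2/\lambda\}$, where $\sigma_i=\sigma_i(M)$. We use three inequalities:

$$
\langle V,M\rangle\ge\frac Q2-\frac{\|M\|_{\rm F}}4,\qquad \|M\|_*\le\kappa Q+\frac{r\lambda}{4\kappa},\qquad Q\ge\frac{\|M\|_{\rm F}^2}{\max\{\|M\|_{\rm F},\lambda\}} .
$$

The first follows from Assumption 4.1 and Cauchy–Schwarz. The second follows from $s\le\kappa s$ and $s\le\kappa s^2/\lambda+\lambda/(4\kappa)$. The third follows from $Q=\sum_i\sigma_i^2/\max\{\sigma_i,\lambda\}$.

The third inequality gives $\|M\|_{\rm F}\le Q+\lambda/4$, so $Q\le4\langle V,M\rangle+\lambda/4$ by the first. Using $\kappa^2\le r$, we get

$$
\|M\|_*\le\frac54\kappa Q+\frac{r\lambda}{4\kappa}\le5\kappa\langle V,M\rangle+\frac{5\kappa\lambda}{16}+\frac{r\lambda}{4\kappa}\le5\kappa\langle V,M\rangle+\frac{r\lambda}\kappa .
$$

If $\|M\|_{\rm F}\ge C=L\lambda$, then $Q\ge\|M\|_{\rm F}\ge L\lambda\ge r\lambda/\kappa^2$. Hence $Q\le4\langle V,M\rangle$ and $\|M\|_*\le\frac54\kappa Q$. ∎

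#### 4.2.3 Decrease caused by normalization and refreshes

**Lemma 4.4.** *Let $I_t=1$ if round $t$ refreshes and $I_t=0$ otherwise. Then*

$$
\Psi_{S_{t-1}}(\widehat M_t)-\Psi_{S_t}(M_t)\ge\frac{\|E_t\|_*}{5\kappa}+\delta^2\lambda I_t .
$$

*Proof.* Let $F=\Phi$ if $I_t=1$, and $F=\Psi_{S_{t-1}}$ otherwise. In both cases $F(M_t)=\Psi_{S_t}(M_t)$. By (2) and the refresh rule, $\Psi_{S_{t-1}}(\widehat M_t)\ge F(\widehat M_t)+\delta^2\lambda I_t$. It suffices to show that $F(\widehat M_t)-F(M_t)\ge\|E_t\|_*/(5\kappa)$ when $E_t\ne0$.

On the segment from $M_t$ to $\widehat M_t$ we have $\|\nabla F-H\|_{\rm F}\le1/4$. This is immediate if $I_t=1$. If $I_t=0$, both endpoints are within $\lambda/24$ of $S_{t-1}$, and (2) applies.

Write $M_t=\theta\widehat M_t$ with $0<\theta<1$. Every point of the segment has Frobenius norm at least $C$. The second part of Lemma 4.3 therefore gives

$$
F(\widehat M_t)-F(M_t)=\int_\theta^1\langle\nabla F(s\widehat M_t),\widehat M_t\rangle\,ds\ge\frac{(1-\theta)\|\widehat M_t\|_*}{5\kappa}=\frac{\|E_t\|_*}{5\kappa}.\qquad∎
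$$

*Proof of Theorem 4.2.* Let $P_t:=\Psi_{S_t}(M_t)$, so that $P_0=0$ and $P_t\ge0$. Let $V_t:=\nabla\Psi_{S_{t-1}}(M_{t-1})=-X_t/D$. The model is quadratic and $\widehat M_t-M_{t-1}=(G_t-M_{t-1})/N$, so

$$
\Psi_{S_{t-1}}(\widehat M_t)=P_{t-1}+\frac1N\langle V_t,G_t-M_{t-1}\rangle+\frac2{\lambda N^2}\|G_t-M_{t-1}\|_{\rm F}^2 .
$$

Bound the left side from below by Lemma 4.4. By (2) and (3), Lemma 4.3 applies to the pair $(V_t,M_{t-1})$. Multiplying by $5\kappa N$ gives

$$
\begin{aligned}
\|M_{t-1}\|_*+N\|E_t\|_*+5\kappa N\delta^2\lambda I_t\le{}&5\kappa N(P_{t-1}-P_t)+5\kappa\langle V_t,G_t\rangle\\
&+\frac{r\lambda}\kappa+\frac{10\kappa}{\lambda N}\|G_t-M_{t-1}\|_{\rm F}^2 .
\end{aligned}
$$

Summing over $t$ proves (1). ∎

## 5 Stationarity guarantees and lower bounds for finite Newton–Schulz

We now specialize to $h=h_q$. Lemma 5.1 and Theorem 5.3 are proved in Appendix C.

**Lemma 5.1.** *For both the Taylor and the tuned coefficients and every $q\ge0$, the map $h_q$ satisfies Assumption 4.1 with $L=A^q$.*

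### 5.1 Sample complexity and number of orthogonalizations

**Theorem 5.2.** *Suppose Assumption 2.1 holds, $\rho>0$ and $0<\epsilon\le\sqrt r\,\Gamma$. Fix either quintic and any depth $q\ge0$, and let $\kappa=\max\{1,\sqrt{r/A^q}\}$. Run Algorithm 1 in either mode, under either protocol, with*

$$
N=\Big\lceil\frac{500^2\,r\Gamma^2}{\epsilon^2}\Big\rceil,\qquad\beta=1-\frac1N,\qquad D=\frac\rho{6N},\qquad C=\frac{A^q\kappa\Gamma}{\sqrt{rN}}
$$

*for*

$$
T=\Big\lceil N\max\Big\{2,\frac{360\,\kappa\Delta}{\rho\epsilon}\Big\}\Big\rceil=O\Big(\frac{\kappa\,r\Gamma^2\Delta}{\rho\epsilon^3}+\frac{r\Gamma^2}{\epsilon^2}\Big)
$$

*rounds. Then $\mathbb E\|\nabla\mathcal L(\bar W_\tau)\|_*^{[\rho]}\le\epsilon$. In the lazy mode, moreover,*

$$
\mathbb EJ_T=O\Big(\frac r\kappa\Big(1+\frac\Delta{\rho\epsilon}\Big)\Big).
$$

*Proof.* We have $\lambda=\kappa\nu/r$ and $\epsilon/1000\le\nu\le\epsilon/500$. Since $3D=\rho/(2N)$, Lemma 3.1 applies.

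The update satisfies $\|M_t\|_{\rm F}\le\beta\|M_{t-1}\|_{\rm F}+(1-\beta)\|G_t\|_{\rm F}$. Minkowski's inequality and induction give $\mathbb E\|M_t\|_{\rm F}^2\le\Gamma^2$, and hence $\mathbb E\|G_t-M_{t-1}\|_{\rm F}^2\le4\Gamma^2$. Taking expectations in (1) yields

$$
\mathbb E\mathcal R_T+\frac{5\kappa^2N\nu\delta^2}{r}\,\mathbb EJ_T\le\frac{30\kappa N\Delta}\rho+41\nu T .
$$

Both terms on the left are nonnegative. Keeping the first and using Lemma 3.1,

$$
\mathbb E\|\nabla\mathcal L(\bar W_\tau)\|_*^{[\rho]}\le248\nu+\frac{180\kappa N\Delta}{\rho T}\le\epsilon .
$$

Keeping the second, with $\delta=1/24$, gives $\mathbb EJ_T=O\big(r\Delta/(\kappa\rho\nu)+rT/(\kappa^2N)\big)$. Substituting $\nu$ and $T$ proves the last claim. ∎

With $q=\lceil\log_Ar\rceil$ we have $\kappa=1$ and $T=O(T_\star)$. The lazy mode then uses

$$
O\Big(r\log r\,\Big(1+\frac{\Delta}{\rho\epsilon}\Big)\Big)
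$$

Newton–Schulz steps in expectation, a count that does not involve $\Gamma$. One step costs $O(r^2n)$ operations. For $\epsilon\le\Gamma/\sqrt{r\log(2r)}$, the expected cost per round is therefore $O(rn)$, the same order as SGD.

### 5.2 Lower bound at every depth

The factor $\kappa$ cannot be removed by tuning the eager update.

**Theorem 5.3.** *There is an absolute constant $c>0$ with the following property. Let $r\ge4$, $0<\epsilon\le c\Gamma$ and $\Delta\ge\rho\Gamma$. Consider the eager mode under protocol (U), with any $h$ satisfying Assumption 4.1 and any $\beta\in[0,1)$ and $C,D>0$. Suppose*

$$
T\le c\,\chi\,\frac{r\Gamma^2\Delta}{\rho\epsilon^3},\qquad\text{where}\quad\chi:=\min\Big\{\sqrt r,\ \max\Big\{\kappa,\frac{rC}{L\epsilon}\Big\}\Big\}.
$$

*Then there is an objective satisfying Assumption 2.1 with exact gradients for which the following holds with probability at least $1/2$. Every $W$ within operator-norm distance $\rho$ of the polygonal path $W_0,\dots,W_T$ has $\|\nabla\mathcal L(W)\|_*^{[\rho]}\ge3\epsilon$.*

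This covers every iterate and query point. It also covers every average $W$ of query points whose weights belong to $\mathcal P(W;\rho)$, since such an average is within $\rho$ of one of them. For these outputs, $\chi\ge\kappa$ and Theorem 5.2 show that the optimally tuned complexity is

$$
\Theta\Big(\sqrt{1+r/A^q}\;\frac{r\Gamma^2\Delta}{\rho\epsilon^3}\Big).
$$

**Corollary 5.4.** *Let $r,\epsilon,\Delta$ be as in Theorem 5.3 and let $G_{\rm op}\ge\Gamma$. Consider the learner of Li and Tsuchiya, which keeps the unnormalized momentum and plays $-D\mathcal H_{h_q}(M_t/G_{\rm op})$. Under (U), for any $\beta$ and $D$, guaranteeing an output within $\rho$ of the path that is $(\rho,\epsilon)$-stationary in expectation requires*

$$
T=\Omega\Big(\min\Big\{\sqrt r,\frac{rG_{\rm op}}{A^q\epsilon}\Big\}\frac{r\Gamma^2\Delta}{\rho\epsilon^3}\Big).
$$

*Proof.* Take $C=G_{\rm op}$. With exact gradients, $\|\widehat M_t\|_{\rm F}\le\Gamma\le C$, so their learner coincides with the eager mode. Apply Theorem 5.3. ∎

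For large $r$, their depth $\log_A(rG_{\rm op}/\epsilon)$ is thus necessary, up to an additive constant, for their algorithm to run in $O(T_\star)$ rounds.

## 6 Conclusion and future work

Once the normalized momentum is stored, the floor controls the accuracy and the depth affects only the dependence on $r$. Lazy refreshes then reduce the expected Newton–Schulz work to order $\epsilon^{-1}$ without changing the order of the gradient complexity.

Several questions remain. Our floor and momentum are tuned to $\epsilon$, the constants are large, and we do not treat Nesterov momentum. The upper bounds do not cover Muon with a small floor and an unnormalized buffer. Theorem 5.3 concerns the eager update with constant parameters under (U), and is not a lower bound for all algorithms. We do not know whether the number of refreshes in Theorem 5.2 is optimal.

## Appendix A. Comparison with prior convergence guarantees

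The table lists leading terms for small $\epsilon$, with $B:=\Delta/(\rho\epsilon)$.

| Method | Gradients | Orthogonalizations | Cost of each | Almost-sure gradient bound |
|---|---|---|---|---|
| Leon (Jiang et al., 2026) | $\lVert Q\rVert_*^2B/\epsilon^2$ | $\lVert Q\rVert_*^2B/\epsilon^2$ | exact polar factor | needed |
| Li and Tsuchiya (2026) | $r\Gamma^2B/\epsilon^2$ | $r\Gamma^2B/\epsilon^2$ | $\log(rG_{\rm op}/\epsilon)$ steps | needed |
| Theorem 5.2, eager | $r\Gamma^2B/\epsilon^2$ | $r\Gamma^2B/\epsilon^2$ | $\log r$ steps | not needed |
| Theorem 5.2, lazy | $r\Gamma^2B/\epsilon^2$ | $rB$ in expectation | $\log r$ steps | not needed |

Leon assumes $\mathbb E[GG^\top]\preceq Q^2$ for a fixed matrix $Q$. Its gradient bound can exploit anisotropy and is not comparable with the other three.

## Appendix B. Auxiliary lemma on singular-value functions

We use two published facts.

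- If $\phi$ is convex and differentiable on $[0,\infty)$ with $\phi'(0)=0$, then $M\mapsto\sum_i\phi(\sigma_i(M))$ is differentiable with gradient $\mathcal H_{\phi'}$ (Lewis, 1995, Theorem 3.1).
- If $g$ is real-valued and $K$-Lipschitz with $g(0)=0$, then $\mathcal H_g$ is $K$-Lipschitz in the Frobenius norm (Andersson et al., 2016, Proposition 4.1 and Theorem 4.2).

**Lemma B.1.** *Under Assumption 4.1, $\nabla\Phi=H$, and $H$ is $(2/\lambda)$-Lipschitz in the Frobenius norm.*

*Proof.* The function $g(s)=h(s/C)$ is $(2/\lambda)$-Lipschitz and vanishes at zero, which gives the second claim. Since $g(s)+2s/\lambda$ is nondecreasing, the first fact applies to $\Phi(M)+\|M\|_{\rm F}^2/\lambda$. Its gradient is $H(M)+2M/\lambda$. Subtract the quadratic. ∎

## Appendix C. Deferred proofs from Section 5

### C.1 Proof of Lemma 5.1

For the Taylor coefficients, $f'(x)=A(1-x^2)^2\in[0,A]$ on $[0,1]$, with $f(1)=1$ and $f(1/2)>1/2$. Thus $[0,1]$ and $[1/2,1]$ are invariant, and $h_q$ is $A^q$-Lipschitz.

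For the tuned coefficients, the positive critical points of $f$ are $0.5545\ldots$ and $1.0501\ldots$, with values $1.2023\ldots$ and $0.6818\ldots$. Also

$$
f(0.5)=1.188\ldots,\qquad f(0.65)=1.163\ldots,\qquad f(1.21)=0.977\ldots
$$

Hence $[0,1.21]$ and $[1/2,1.21]$ are invariant, and $f([0.65,1.21])\subset[0.68,1.17]$. An orbit therefore visits $(1.18,1.21]$ at most once.

The derivative $f'$ is a convex quadratic in $x^2$ with minimum above $-1.61$. It satisfies $f'(0)=A$, $f'(1.18)<3.2$ and $f'(1.21)<4.25$. So $|f'|\le A$ on $[0,1.18]$ and $|f'|\le2A$ on $[0,1.21]$. By the chain rule, $h_q$ is $2A^q$-Lipschitz.

In both cases it follows that $h_q(x)\le2\min\{1,A^qx\}$.

For the lower bound, let $x\in[0,1]$ and $x_j=h_j(x)$. If $x_j\ge1/2$ for some $j\le q$, then $x_q\ge1/2$ by invariance. Otherwise we use two bounds that hold for both polynomials on $[0,1/2]$:

$$
f(s)\ge\tfrac32s,\qquad f(s)\ge As\big(1-\tfrac75s^2\big).
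$$

The first gives $x_j\le\frac12(2/3)^{q-j}$, so $\sum_{j<q}x_j^2\le1/5$. The second then gives $x_q\ge A^qx\,(1-\frac7{25})\ge A^qx/2$. For $x>1$, we have $h_q(x)=h_q(1)\ge1/2$. ∎

### C.2 Proof of Theorem 5.3

Take $W_0=0$. We first work with gradients of constant size and an accuracy parameter $0<\mu\le1/200$, and rescale at the end. Set

$$
\alpha:=1-\beta,\qquad\xi:=\frac\alpha\lambda,\qquad\ell:=\Big\lfloor\frac{r-2}2\Big\rfloor\ge\frac r5,\qquad\omega:=\frac{400\mu^2}\ell\le\frac1{100}.
$$

Call a $C^1$ objective *$\Lambda$-hard* if it has the following properties.

- Its gradients have Frobenius norm $O(1)$.
- Its initial suboptimality is at most $\Lambda+O(\rho)$.
- With probability at least $1/2$, every $W$ within $\rho$ of the path has $\|\nabla\mathcal L(W)\|_*^{[\rho]}\ge\mu/3$.

We construct hard objectives for which $\Lambda$ is small. Diagonal matrices are padded with zeros, and distances between matrices are in the operator norm.

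#### C.2.1 Constant gradients

**Lemma C.1.** *There are $\Lambda$-hard objectives for each of the values*

$$
\Lambda=\frac{4DT\mu}{\max\{\kappa,r\lambda/\mu\}}\qquad\text{and}\qquad\Lambda=D\xi\omega T\min\{T,1/\alpha\}.
$$

*Proof.* Feed the learner a constant nonnegative diagonal matrix $G$. Then $M_t=s_tG$ with $0\le s_t\le\min\{1,\alpha t,C/\|G\|_{\rm F}\}$, and

$$
0\le-\langle G,X_{t+1}\rangle\le2D\sum_iG_{ii}\min\{1,s_tG_{ii}/\lambda\}.
$$

For $G=(\mu/r)I$, the total descent is at most $2DT\mu\min\{1,\min\{1,\alpha T\}\mu/(r\lambda)\}$. This is at most the second value. It is also at most the first value if $\kappa=1$ or $\kappa\le r\lambda/\mu$.

In the remaining case $\kappa=\sqrt{r/L}$, and we take $G=\operatorname{diag}(\mu/\kappa,\mu/r,\dots,\mu/r)$. Then $s_t\le C\kappa/\mu$, so the total descent is at most $2DT(\mu/\kappa+\mu L\kappa/r)=4DT\mu/\kappa$.

In each case $\mu\le\|G\|_*\le2\mu$. Let $\mathcal L(W)=\psi(\langle G,W\rangle)$, where $\psi$ is $C^1$ and satisfies

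$$
0\le\psi'\le1,\qquad \psi\ge-\Lambda-7\rho\mu,\qquad \psi(s)=s\ \text{ for }s\ge-\Lambda-6\rho\mu .
$$

The gradient is a nonnegative multiple of $G$ everywhere, and it equals $G$ within $3\rho$ of the path. If $W$ is within $\rho$ of the path, Markov's inequality shows that every $p\in\mathcal P(W;\rho)$ gives this region mass at least $1/2$. Hence $\|\nabla\mathcal L(W)\|_*^{[\rho]}\ge\mu/2$. ∎

#### C.2.2 Realizing a prescribed gradient sequence

For a matrix $W$, let $x=W_{11}$ and $z=W_{22}$. Let $y\in\mathbb R^2$ contain the means of the next two groups of $\ell$ diagonal entries. Each of these four coordinates is $1$-Lipschitz in the operator norm. Consider feedback of the form

$$
G_t=\operatorname{diag}\Big(-a_t,\ b_t,\ \frac{k_{t,1}}\ell I_\ell,\ \frac{k_{t,2}}\ell I_\ell\Big),\qquad k_t=\mu(\cos\vartheta_t,\sin\vartheta_t). \tag{4}
$$

Let $(\dot x_t,\dot z_t,\dot y_t)$ be the coordinates of the resulting action $X_t$, and put

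$$
w_t:=\langle G_t,X_t\rangle=-a_t\dot x_t+b_t\dot z_t+\langle k_t,\dot y_t\rangle .
$$

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^2$.

**Lemma C.2.** *Suppose $0\le a_t\le1$, $|b_t|\le2$ and $\sum_{s\le t}w_s\ge-\Lambda$ for all $t\le T$. Suppose also that for $2\le t\le T$,*

$$
\dot x_t>0,\qquad|\dot z_t|+\mu|\dot y_t|\le36\dot x_t,\qquad0\le\vartheta_t-\vartheta_{t-1}\le\tfrac1{100}\min\{1,\dot x_t/\rho\}. \tag{5}
$$

*Then a $\Lambda$-hard objective exists.*

*Proof.* The increasing coordinate $x$ serves as a clock. Let $(x_t,z_t,y_t)$ be the coordinates of $W_t$, so that $0=x_1<\dots<x_T$.

*Interpolation.* Let $U,\bar z,\bar y,\bar\vartheta$ be the piecewise linear functions of $x$ that take the values $\sum_{s\le t}w_s$, $z_t$, $y_t$, $\vartheta_t$ at $x_t$. Extend them by constants, except that $U(x)=-a_1x$ for $x\le0$.

Put $\mathcal I_1=(-\infty,0]$ and $\mathcal I_t=(x_{t-1},x_t]$ for $t\ge2$. Let $b(x),k(x)$ equal $b_t,k_t$ on $\mathcal I_t$, and $b_T,k_T$ beyond $x_T$. In the interior of $\mathcal I_t$,

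$$
U'=-a_t+b\bar z'+\langle k,\bar y'\rangle. \tag{6}
$$

*Smoothing.* Choose $0<\eta\le\rho$ with $\eta\le\dot x_t/(2T)$ for all $t\ge2$. On each interval $[x_t,x_t+\eta]$, replace each of $U,\bar z,\bar y,b,k$ by $(1-\zeta)g_-+\zeta g_+$. Here $g_-$ and $g_+$ are its affine pieces on the two sides of $x_t$. The $C^1$ weight $\zeta$ increases from $0$ to $1$ with slope at most $2/\eta$ and has zero slope at both ends.

The resulting functions are $C^1$. For $U,\bar z,\bar y$, the two pieces agree at $x_t$. Together with (5), this gives

$$
|U'|+|\bar z'|+\mu|\bar y'|=O(1),\qquad|b'|+|k'|=O(1/\eta),\qquad U\ge-\Lambda-O(\eta).
$$

Replace $\bar\vartheta(x)$ by its average over $[x-\eta,x+\eta]$, and set $\bar k=\mu(\cos\bar\vartheta,\sin\bar\vartheta)$. By (5), $|\bar k'|\le\mu/(100\rho)$. Consecutive angles differ by at most $1/100$, and averaging changes $\bar\vartheta$ by at most $1/100$. Hence $|k-\bar k|\le\mu/50$.

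*The objective.* For $R>0$, let $\psi_R$ be a $C^1$ function that is the identity on $[-R,R]$ and satisfies $0\le\psi_R'\le1$ and $|\psi_R|\le2R$. It acts on vectors coordinatewise. Since $|\bar y'|=O(1/\mu)$, we can choose $R=O(\rho/\mu)$ so that $|y-\bar y(x)|\le R$ within $5\rho$ of the path. Define $\mathcal L(W)=F(x,z,y)$, where

$$
F=U(x)+b(x)\,\psi_\eta(z-\bar z(x))+\langle\bar k(x),\psi_R(y-\bar y(x))\rangle+\langle k(x)-\bar k(x),\psi_\eta(y-\bar y(x))\rangle .
$$

The products $\eta|b'|$, $\eta|k'-\bar k'|$, $R|\bar k'|$ and $\mu|\bar y'|$ are all $O(1)$. Thus $\|\nabla\mathcal L\|_{\rm F}=O(1)$. Also $\mathcal L(0)=0$ and $\mathcal L\ge-\Lambda-O(\eta+\mu R)=-\Lambda-O(\rho)$.

*The run follows the prescribed path.* Consider a point of the $t$-th segment whose $x$-coordinate lies outside $[x_{t-1},x_{t-1}+\eta]$. There $z=\bar z(x)$ and $y=\bar y(x)$, so $\partial_zF=b_t$ and $\nabla_yF=k_t$. By (6), $\partial_xF=-a_t$. The gradient is therefore $G_t$. Likewise $\nabla\mathcal L(0)=G_1$.

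Each later query falls in the excluded interval with probability $\eta/\dot x_t\le1/(2T)$. By a union bound, the whole sequence (4) is returned with probability at least $1/2$.

*Nonstationarity.* Let $W$ be within $\rho$ of a point $W^*$ of the path, and let $v=\bar k(W^*_{11})/\mu$, a unit vector. Within $5\rho$ of $W^*$,

$$
\langle\nabla_yF,v\rangle\ge\mu\big(1-\tfrac1{20}-\tfrac1{50}\big)\ge0.9\mu .
$$

Everywhere, $|\nabla_yF|\le1.02\mu$. Every $p\in\mathcal P(W;\rho)$ has mass at least $3/4$ within $4\rho$ of $W$. Since the gradients are diagonal,

$$
\|\mathbb E_p\nabla\mathcal L\|_*\ge|\mathbb E_p\nabla_yF|\ge\tfrac34(0.9\mu)-\tfrac14(1.02\mu)>\mu/3.\qquad∎
$$

#### C.2.3 Oscillating and rotating gradients

**Lemma C.3.** *If $D\ge800\rho\omega$, there is a $\Lambda$-hard objective with*

$$
\Lambda=O\Big(\frac{\rho^2\omega^2(1+\alpha T)}{D\xi}+\rho\omega^2T\Big).
$$

*Proof.* We construct feedback (4) that satisfies Lemma C.2. Let $Z_t=M_t/\lambda$. The update becomes

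$$
\widehat Z_t=\beta Z_{t-1}+\xi G_t,\qquad Z_t=\gamma_t\widehat Z_t,\qquad\gamma_t=\min\{1,L/\|\widehat Z_t\|_{\rm F}\}.
$$

A diagonal entry $\zeta$ of $Z_t$ produces an entry of $X_{t+1}$ of the opposite sign. Its magnitude lies between $\frac D2\min\{1,|\zeta|\}$ and $2D\min\{1,|\zeta|\}$. Let $Z^y_t\in\mathbb R^2$ contain the common values of $Z_t$ on the two groups of $\ell$ entries.

*Case 1: $\xi\ge32\mu\min\{1,L/\sqrt\ell\}$.* With $\gamma_0:=0$, choose

$$
a_t=\tfrac18(1-\beta\gamma_{t-1}),\qquad b_t=(-1)^t(1+\beta\gamma_{t-1}),\qquad\vartheta_t=0 .
$$

By induction, the first two diagonal entries of $\widehat Z_t$ are $-\xi/8$ and $(-1)^t\xi$. Since $\|G_t\|_{\rm F}\le3$, we have $\gamma_t\ge L/(L+3\xi)\ge1/(1+3\xi)$. Therefore

$$
d_t:=\min\{1,\gamma_t\xi\}\ge\tfrac14\min\{1,\xi\}\ge8\mu\min\{1,L/\sqrt\ell\}.
$$

Also $|Z_t^y|\le L/\sqrt\ell$, and the second component of $Z_t^y$ is zero. It follows that

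$$
\frac{Dd_t}{16}\le\dot x_{t+1}\le2Dd_t,\qquad|\dot z_{t+1}|\le2Dd_t,\qquad b_{t+1}\dot z_{t+1}\ge\frac{Dd_t}2,\qquad\mu|\dot y_{t+1}|\le\frac{Dd_t}4 .
$$

These bounds give (5) and $w_{t+1}\ge Dd_t(\frac12-\frac14-\frac14)=0$. Lemma C.2 applies with $\Lambda=0$.

*Case 2: $\xi<32\mu\min\{1,L/\sqrt\ell\}$.* Here we accelerate the clock to a target level and then rotate $k_t$. Let

$$
s:=\max\{\xi/8,\ 200\rho\omega/D\}\le\tfrac14,\qquad v_0:=0,\qquad v_t:=\min\{\beta v_{t-1}+\xi/8,\ s\}.
$$

The sequence $v_t$ is nondecreasing, and $v_t\ge\xi/8$ for $t\ge1$. Let $t_0\le\infty$ be the first time it equals $s$. Choose

$$
a_t=\frac{v_t-\beta v_{t-1}}\xi\in[0,\tfrac18],\qquad\vartheta_t=\omega\max\{t-t_0,0\},
$$

together with $b_1=-1$ and $b_t=(-1)^t(1+\beta)$ for $t\ge2$.

As long as normalization has been inactive, the first two entries of $\widehat Z_t$ are $-v_t$ and $(-1)^t\xi$, and $\widehat Z_t^y=(\xi/\ell)\sum_{j\le t}\beta^{t-j}k_j$. For $j<t_0$ we have $a_j=1/8$. Since $v_t=\xi\sum_{j\le t}\beta^{t-j}a_j$, these terms contribute at most $8\mu v_t/\ell$ to $|\widehat Z_t^y|$.

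Identifying $\mathbb R^2$ with $\mathbb C$, the terms with $j\ge t_0$ form a geometric sum with ratio $\beta e^{-i\omega}$. Because $|1-\beta e^{-i\omega}|\ge\sin\omega\ge2\omega/3$, we obtain

$$
|\widehat Z_t^y|\le\frac\mu\ell\Big(8v_t+\frac{3\xi}\omega\Big).
$$

Consequently,

$$
\|\widehat Z_t\|_{\rm F}\le s+\xi+8\mu s+\frac{3\xi\sqrt\ell}{400\mu}\le0.42+0.24L<L .
$$

By induction, normalization is never active. The actions therefore satisfy

$$
\frac{Dv_t}2\le\dot x_{t+1}\le2Ds,\qquad|\dot z_{t+1}|\le2D\xi,\qquad b_{t+1}\dot z_{t+1}\ge\frac{D\xi}2,\qquad\mu|\dot y_{t+1}|\le D\omega v_t+\frac{D\xi}8 .
$$

The first two conditions in (5) follow from $v_t\ge\xi/8$. The third holds because $\dot x_t\ge Ds/2\ge100\rho\omega$ for $t>t_0$. Finally,

$$
w_{t+1}\ge\tfrac38D\xi-Ds(2a_{t+1}+\omega).
$$

If $s=\xi/8$, the right side is nonnegative and we take $\Lambda=0$. Otherwise $Ds=200\rho\omega$. Since $\xi\sum_{t\le T}a_t=v_T+\alpha\sum_{t<T}v_t\le s(1+\alpha T)$, every partial sum of the $w_t$ is at least

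$$
-\frac{2(Ds)^2(1+\alpha T)}{D\xi}-Ds\,\omega T .
$$

Lemma C.2 gives the claim. ∎

#### C.2.4 Combining the constructions

Let $\chi_0:=\min\{\sqrt r,\max\{\kappa,r\lambda/\mu\}\}$. We claim that, for all parameters, some objective is $\Lambda$-hard with

$$
\Lambda=O\Big(\frac{\rho\mu^3T}{r\chi_0}\Big). \tag{7}
$$

If $D<800\rho\omega$, this follows from the first value in Lemma C.1 and $\omega=O(\mu^2/r)$.

Otherwise, multiply the second value in Lemma C.1 by the first term in Lemma C.3. Since $(1+\alpha T)\min\{T,1/\alpha\}\le2T$, the product is $O(\rho^2\omega^3T^2)$. One of the two factors is therefore $O(\rho\omega^{3/2}T)$, and so is the remaining term $\rho\omega^2T$. As $\omega^{3/2}=O(\mu^3/r^{3/2})$, this proves (7).

Thus, for an absolute constant $K$, the hard objective has gradient norm at most $K$ and initial suboptimality at most $K\rho(1+\mu^3T/(r\chi_0))$.

It remains to rescale. Multiplying the objective and the floor by the same number leaves the trajectory unchanged. Let $g=\Gamma/(2K)$ and $\mu=9\epsilon/g$, which is at most $1/200$ when $c$ is small. Apply the construction with floor $C/g$, and multiply the objective by $g$.

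The gradients then have norm at most $\Gamma$, and the stationarity measure near the path is at least $g\mu/3=3\epsilon$. Moreover $\chi_0\ge\chi/9$, so the initial suboptimality is at most

$$
\frac{\rho\Gamma}2+O\Big(\frac{\rho\epsilon^3T}{\chi\,r\Gamma^2}\Big)\le\frac\Delta2+O(c)\,\Delta .
$$

This is at most $\Delta$ for a sufficiently small absolute constant $c$. ∎
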